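# Optimal Resolution of Private Adaptive Noisy Twenty Questions Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study twenty questions estimation under query-dependent noise, where an eavesdropper who sees the queries must not locate the target at scale $1/L$. Sun and Zhou (2026) gave an achievability bound on the optimal resolution $\delta^*(N,L,\varepsilon)$ whose leading constant is the capacity of non-adaptive querying. We replace that constant by $C^*$, the largest capacity over all query sizes, and prove a matching converse. For all privacy levels up to $\log L=(1-o(1))C^*N/(1-\varepsilon)$, with an explicit $o(1)$,
$$-\log\delta^*(N,L,\varepsilon)=\frac{C^*N}{1-\varepsilon}-\frac{C^*}{D^*}\log N+O(1),$$
where $D^*$ is the largest divergence between the two response distributions. In this range, privacy costs only a constant factor in resolution. For every larger $L$, the further loss in $-\log\delta^*$ is $O(\log N)$, and this order is unavoidable when capacity falls linearly with the query size. In the numerical example of Sun and Zhou, the resolution decay rate more than doubles.

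## I. Introduction

In the twenty questions problem of Rényi [1] and Ulam [2], a questioner locates a target by asking an unreliable oracle whether it lies in chosen sets. When the noise grows with the size of the set, adaptivity improves the rate at which the resolution decays. Kaspi, Shayevitz and Javidi [3] showed that an adaptive questioner can zoom in and operate at the capacity of the least noisy channel. Chiu and Javidi [4] gave low-complexity procedures. Zhou and Hero [5] derived achievability bounds at a non-vanishing error probability and left the converse open.

Zooming in, however, shows an observer of the queries where the target is. The cost of preventing this was studied for comparison queries by Tsitsiklis, Xu and Xu [6], Xu [7], and Xu, Xu and Yang [8]. Sun and Zhou [9] treated arbitrary query sets and query-dependent noise. Their procedure finds the correct one of $L$ sub-intervals non-adaptively. It then searches that sub-interval adaptively, cloning each query in the other $L-1$. Their main result [9, Theorem 2] states that
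$$-\log\delta^*\ge \frac{CN}{1-\varepsilon}-\frac{C}{\widetilde C}\log N_1-\log\log N_1-\frac{C}{\widetilde C}\log\frac1{\varepsilon'}+O(1).\tag{1}$$
Here $C$ is the non-adaptive capacity, $\widetilde C$ is the divergence between the two response distributions, $N_1\approx(\log L)/C$, and $\varepsilon'$ is the error probability of the second stage. No converse was given.

We show that the whole first-order benefit of adaptivity survives at every privacy level. We also determine $-\log\delta^*$ up to $O(1)$ unless $L$ is close to, or above, $1/\delta^*$. The main step is to reverse the order of the two stages: we first learn a little about the position of the target *inside* its sub-interval, after which every query can have the most favorable size. A second step corrects the questioner's decisions so that privacy holds exactly, although the eavesdropper sees the stopping time.

Without privacy and with query-independent noise, the problem is one of variable-length feedback coding [10]. There, the second-order term was achieved by Yavas and Tan [11]. See [12] and its references for achievability with an $O(1)$ remainder on classes of binary-input channels. Yavas [13] recently proved the converse with an $o(\log N)$ remainder, and our converse builds on his Rényi entropy argument. For query-dependent noise, to our knowledge, the second-order term was not known even without an eavesdropper.

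## II. Problem Formulation

### Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. We write $|\mathcal A|$ for Lebesgue measure or cardinality, $D(\cdot\|\cdot)$ for KL divergence and $h_{\rm b}$ for binary entropy. The positive constants $c,K,K_0,\dots$, and those implicit in $O(\cdot)$, depend only on the channel and on $\varepsilon$. They never depend on $L$.

### A. Query-Dependent Channel and Eavesdropper

The target is $S\in[0,1)$. At time $t$ the questioner chooses a measurable set $\mathcal A_t$, using the past responses and a private random seed. The answer $X_t=\mathbb 1\{S\in\mathcal A_t\}$ is observed as $Y_t\sim W_{|\mathcal A_t|}(\cdot|X_t)$, where $W_q$ is the channel denoted $P^{h(q)}_{Y|X}$ in [9]. At a stopping time $\tau$ the questioner outputs $\hat S$. The eavesdropper knows the procedure and sees the *transcript* $(\mathcal A_1,\dots,\mathcal A_\tau)$, including its length.

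Throughout, the response alphabet $\mathcal Y$ is finite, each $W_q(y|x)$ is positive and Lipschitz in $q\in[0,1]$, and the two rows of $W_q$ differ for some $q$. No monotonicity in $q$ is assumed. The channel is *symmetric* if there is an involution $y\mapsto\bar y$ with $W_q(\bar y|1)=W_q(y|0)$ for all $q$ and $y$.

### B. Definition of Private Query Procedure

**Definition 1** (after [9]). A query procedure is $(N,L,\delta,\varepsilon)$-private if the following hold.

- Under every pdf of $S$, we have $\mathbb E[\tau]\le N$ and $\Pr\{|\hat S-S|>\delta\}\le\varepsilon$.
- For uniform $S$, every estimate $\tilde S$ computed from the transcript satisfies
$$\Pr\Big\{|\tilde S-S|\le\frac{2k-1}{2L}\Big\}\le\frac{2k-1}{L},\qquad k\in[\lceil L/2\rceil].\tag{2}$$

In [9], a supremum over pdfs also appears in (2). For $L\ge2$ that version cannot hold against every eavesdropper, since a target with a concentrated prior can be guessed without any query. We therefore use the uniform prior in (2). Our procedures also satisfy a prior-free condition, given below.

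Let $\delta^*(N,L,\varepsilon)$ and $N^*(\delta,L,\varepsilon)$ be the infima of $\delta$ and of $N$ over private procedures. The case $L=1$ has no privacy constraint.

## III. Main Results

### A. Preliminaries

Let $I(p,q)$ be the mutual information of $W_q$ with input $\mathrm{Bern}(p)$. Define
$$C(q)=\max_pI(p,q),\qquad D(q)=\max_{x,x'}D\big(W_q(\cdot|x)\|W_q(\cdot|x')\big),$$
$$C^*=\max_qC(q),\qquad D^*=\max_qD(q),\qquad b=\max_{q,x,x',y}\log\frac{W_q(y|x)}{W_q(y|x')}.$$
The functions $I$, $C(\cdot)$ and $D(\cdot)$ are Lipschitz. The constant in (1) is $C=\max_pI(p,p)\le C^*$. One of our converse bounds applies when, for some $c>0$,
$$C(q)\le C^*-c\min\{q,1-q\}\quad\text{for all }q.\tag{3}$$

Let $J=\lfloor LS\rfloor+1$ index the first-level sub-interval of the target, and call $LS\bmod 1$ its *offset*. A procedure is *$L$-periodic* if the law of the transcript given $S=s$ depends only on the offset of $s$. Periodicity for a multiple of $L$ implies $L$-periodicity.

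An $L$-periodic procedure satisfies (2). Indeed, given the transcript and the offset, a uniform target is uniform on $L$ points spaced $1/L$ apart. An open interval of length $(2k-1)/L$ contains at most $2k-1$ of them. Its endpoints have probability zero, because $S$ has a density given the transcript.

### B. Our Private Query Procedure

Divide each first-level sub-interval into $R$ equal parts. Label the parts by one uniformly random permutation of $[R]$, common to all $L$ sub-intervals. For each fixed target, the label $U$ of its part is uniform on $[R]$, and $(U,J)$ locates the target within $1/(LR)$. Write $\ell=\log(1/\delta)$.

*Localization.* We pose $O(\log\ell)$ queries about $U$ alone, cloned as in [9]. They yield a set $\mathcal E$ of at most $R/\ell$ labels that very likely contains $U$. This stage combines the zooming idea of [3] with a form of posterior matching [14]. It loses only $O(1)$ nats relative to $C^*$.

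*Padding.* An arbitrary question about $(U,J)$ now needs to be asked only on the labels in $\mathcal E$. The remaining labels are used to give the query whatever size is best.

*Search and test.* Random queries about $(U,J)$ produce candidates, as in [10], with prior-dependent thresholds as in [15]. Candidates are confirmed by sequential tests, following [11], [16]. Only the label is ever tested, so the tests are cloned queries.

*Equalization.* The times and labels of the tests could still depend on $J$. For symmetric channels, linear queries prevent this. For general channels, we show that the dependence is very small, and we cancel it exactly by inverting the transition matrix of an erasure decoder.

### C. Results, Discussions and Numerical Illustration

We first bound the number of queries. Let
$$n^*(\ell)=\frac{\ell}{C^*}+\frac{\log\ell}{D^*},\qquad 
\omega(x)=\begin{cases}\log x,&\text{for a symmetric channel},\\ \sqrt{x\log x},&\text{otherwise}.\end{cases}$$

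**Theorem 1.** Fix $\varepsilon\in(0,1)$. There is a constant $K$ such that, as $\ell=\log(1/\delta)\to\infty$, the quantity $N^*=N^*(\delta,L,\varepsilon)$ satisfies the following.

(i) If $\log L\le\ell-K\omega(\ell)$, then $N^*\le(1-\varepsilon)n^*(\ell)+O(1)$.

(ii) For every $L$, $N^*\le(1-\varepsilon)\ell/C^*+O(\log\ell)$.

(iii) For every $L$, $N^*\ge(1-\varepsilon)n^*(\ell)-O(1)$.

(iv) If (3) holds, then for every $L$,
$$N^*\ge(1-\varepsilon)\Big(n^*(\ell)+\frac{\big(\log(\ell\min\{1,L\delta\})\big)^+}{C^*}\Big)-O(1).$$

Parts (i) and (ii) are proved in Appendix A, and parts (iii) and (iv) in Appendix B. Inverting them in Appendix C gives our main result.

**Theorem 2.** Fix $\varepsilon\in(0,1)$ and put $\ell_N=C^*N/(1-\varepsilon)$. There is a constant $K$ such that the following hold as $N\to\infty$, uniformly in $L$.

(a) If $\log L\le\ell_N-K\omega(N)$, then
$$-\log\delta^*(N,L,\varepsilon)=\frac{C^*N}{1-\varepsilon}-\frac{C^*}{D^*}\log N+O(1).$$

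(b) For every $L$,
$$\ell_N-K\log N\le-\log\delta^*(N,L,\varepsilon)\le\ell_N-\frac{C^*}{D^*}\log N+O(1).$$

(c) If (3) holds and $\log L\ge\ell_N-\frac{C^*}{D^*}\log N$, then
$$-\log\delta^*(N,L,\varepsilon)\le\ell_N-\Big(1+\frac{C^*}{D^*}\Big)\log N+O(1).$$

When $C<C^*$, Theorem 2 improves the resolution in (1) by a factor exponential in $N$, at every privacy level. In particular, the level $L=1/\delta$ does not reduce to non-adaptive querying, contrary to the discussion in [9, Section II-B]. The reason is that (2) always allows the offset to be revealed.

For query-independent noise, $C=C^*$ and $\widetilde C=D^*$. The probability $\varepsilon'$ is part of the error budget, so the argument for (1) requires $\varepsilon'=O(1/N)$. In its range of $L$, part (a) then removes both terms in $N_1$ and shows that only the constant term can be improved further. Also, the procedure of [9] passes a tentative estimate of $J$ to the oracle for confirmation, whereas ours communicates only through queries that the eavesdropper sees.

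As an illustration, take the example of [9]: a binary symmetric channel with crossover probability $0.1+0.3q$, and $\varepsilon=0.1$. Then $C\approx0.177$, $C^*\approx0.368$, $D^*\approx1.758$, and (3) holds. With rounded coefficients, the bounds are as follows.

| Result | Privacy level | $-\log\delta^*$ |
|---|---|---|
| Bound (1) | as in [9] | $\ge0.196N-O(\log N)$ |
| Theorem 2(a) | $\log L\le\ell_N-K\log N$ | $=0.409N-0.209\log N+O(1)$ |
| Theorem 2(b) | every $L$ | $\ge0.409N-O(\log N)$ |
| Theorem 2(c) | $\log L\ge\ell_N$ | $\le0.409N-1.209\log N+O(1)$ |

Privacy thus costs only a constant factor until $\log L$ is within $O(\log N)$ of $\ell_N$. Beyond $\ell_N$, it costs a polynomial factor of order at least $N$.

## IV. Conclusion

We determined the optimal decay rate of the resolution at every privacy level, and the optimal resolution up to a constant factor when $\log L\le\ell_N-K\omega(N)$. For larger $L$, the second-order term has order $\log N$, but we have not determined its coefficient. Channels with zero transition probabilities and computationally efficient procedures are also left open.

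## References

[1] A. Rényi, "On a problem of information theory," *MTA Mat. Kut. Int. Kozl. B*, vol. 6, 1961.

[2] S. M. Ulam, *Adventures of a Mathematician*. Univ. of California Press, 1991.

[3] Y. Kaspi, O. Shayevitz, and T. Javidi, "Searching with measurement dependent noise," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

[4] S.-E. Chiu and T. Javidi, "Low complexity sequential search with size-dependent measurement noise," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, 2021.

[5] L. Zhou and A. Hero, "Achievable resolution limits for the noisy adaptive 20 questions problem," *IEEE ISIT*, 2021.

[6] J. N. Tsitsiklis, K. Xu, and Z. Xu, "Private sequential learning," *COLT*, 2018.

[7] K. Xu, "Query complexity of Bayesian private learning," *NeurIPS*, 2018.

[8] J. Xu, K. Xu, and D. Yang, "Optimal query complexity for private sequential learning against eavesdropping," *AISTATS*, 2021.

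[9] C. Sun and L. Zhou, "Privacy-resolution tradeoff for adaptive noisy twenty questions estimation," arXiv:2601.16825, 2026.

[10] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[11] R. C. Yavas and V. Y. F. Tan, "Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities," *IEEE Trans. Inf. Theory*, vol. 71, no. 5, 2025.

[12] R. C. Yavas, "Posterior matching over binary-input memoryless symmetric channels: Non-asymptotic bounds and low-complexity encoding," arXiv:2604.03038, 2026.

[13] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," arXiv:2609.11368, 2026.

[14] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[15] V. Kostina, Y. Polyanskiy, and S. Verdú, "Joint source-channel coding with feedback," arXiv:1501.07640.

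[16] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, no. 6, 1979.

[17] M. Naghshvar, T. Javidi, and M. Wigger, "Extrinsic Jensen–Shannon divergence: Applications to variable-length coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, 2015.

## Appendix

Throughout, $\ell$ is sufficiently large. We often use Ville's inequality: a nonnegative martingale with mean $a$ ever reaches $x$ with probability at most $a/x$.

### A. Proof of the Achievability Bounds (Theorem 1(i) and (ii))

We construct $L$-periodic procedures whose excess-resolution probability is $O(1/\ell)$ for every target. Their mean length is at most $n^*(\ell)+O(1)$ in case (i), and $\ell/C^*+O(\log\ell)$ in case (ii). Stopping at time zero with probability $\varepsilon-O(1/\ell)$, as in [10], then proves both parts.

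#### 1) Localization

**Lemma 1.** There are $K_1$ and $n_0=O(\log\ell)$ with the following property. If $R\ge\ell^{K_1}$, then $n_0$ queries about $U$ produce a posterior $w$ on $[R]$ and a set $\mathcal E$ with $|\mathcal E|\le R/\ell$, such that
$$\frac{e^{-bn_0}}{R}\le w(u)\le\frac1\ell\ \text{ for all }u,\qquad \Pr\{U\notin\mathcal E\}\le\frac{2}{\ell^{2}},\tag{4}$$
$$\mathbb E[-\log w(U)]\le\log R-n_0C^*+O(1).\tag{5}$$

*Proof.* Let $(p^*,q^*)$ maximize $I$. By continuity, there is $q_0\in(0,1)$ with $I(q_0,q_0)>0$. Let $Q_{p,q}$ be the output law of $W_q$ with input $\mathrm{Bern}(p)$. Choose $\beta>0$ and $\varrho<1$ such that
$$\max_x\sum_y\sqrt{W_q(y|x)Q_{p,q}(y)}\le\varrho$$
whenever $(p,q)$ is within $2\beta$, in each coordinate, of $(p^*,q^*)$ or of $(q_0,q_0)$. Put $n_0=\lceil3\log\ell/\log(1/\varrho)\rceil$, and choose $K_1$ with $\ell^{K_1}\ge\ell e^{bn_0}$.

Let $w_t$ be the posterior after $t$ queries. Each update multiplies it by factors in $[e^{-b},e^b]$, so every $w_t$ with $t\le n_0$ obeys the bounds on $w$ in (4). Set
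$$B_t=\sum_u\sqrt{w_t(u)/R},\qquad\mathcal E_t=\{u:w_t(u)>1/R\}.$$
Then $|\mathcal E_t|/R\le B_t$ and $w_t(\mathcal E_t^{\rm c})\le B_t$.

If $B_t>\beta$, let $f\equiv q_0$ on $[R]$. Otherwise, let $f=p^*$ on $\mathcal E_t$ and $f=q^*$ elsewhere. The polytope
$$\Big\{g\in[0,1]^R:\ \sum_u g(u)=\sum_u f(u),\ \sum_u w_t(u)g(u)=\sum_u w_t(u)f(u)\Big\}$$
has a vertex with at most two fractional coordinates. Query the labels at which this vertex equals one.

Let $p_t$ and $q_t'$ be the posterior mass and the size of this query. In the first case, $(p_t,q'_t)$ is within $2/\ell$ of $(q_0,q_0)$. In the second, it is within $B_t+2/\ell$ of $(p^*,q^*)$. In both cases, therefore, $I(p_t,q'_t)\ge C^*-O(B_t+1/\ell)$. If $x_u$ denotes the answer for label $u$, Bayes' rule gives
$$\mathbb E[B_{t+1}\mid Y^t]=\sum_u\sqrt{w_t(u)/R}\,\sum_y\sqrt{W_{q'_t}(y|x_u)Q_{p_t,q'_t}(y)}\le\varrho B_t.$$
Hence $\mathbb E B_t\le\varrho^t$. With $w=w_{n_0}$, the identity $\mathbb E[-\log w(U)]=\log R-\sum_{t<n_0}\mathbb E\,I(p_t,q'_t)$ gives (5).

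Take $\mathcal E=\mathcal E_{n_0}$ if $B_{n_0}\le1/\ell$, and $\mathcal E=\emptyset$ otherwise. Then $\Pr\{U\notin\mathcal E\}\le(\ell+1)\mathbb EB_{n_0}\le2\ell^{-2}$. ∎

#### 2) Padding

Choose $q_{\rm c},q_{\rm d}\in[1/\ell,1-1/\ell]$ within $1/\ell$ of maximizers of $C(\cdot)$ and $D(\cdot)$, respectively. A *request* is a function $x:[R]\times[L]\to\{0,1\}$ together with a size $q\in\{q_{\rm c},q_{\rm d}\}$. In the *ideal model*, its response has law $W_q(\cdot|x(U,J))$.

**Lemma 2.** Consider a rule that, given $w$, makes requests, stops, and estimates the target. Suppose that in the ideal model:

- for every $J$, its mean length is at most $\bar n=O(\ell)$ and its error probability is $O(1/\ell)$;
- given $(w,U)$, the law of its request sequence does not depend on $J$.

Then there is an $L$-periodic procedure with mean length at most $n_0+\bar n+O(1)$ and error probability $O(1/\ell)$, for every target.

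*Proof.* To implement a request, take the parts $(u,j)$ with $u\in\mathcal E$ and $x(u,j)=1$. Their total size is at most $1/\ell$. The parts with labels outside $\mathcal E$ have total size at least $1-1/\ell$. Add a $1/L$-periodic subset of the latter to make the size exactly $q$.

Stop after at most $\ell^2$ requests. By Markov's inequality, this adds $O(1/\ell)$ to the error probability. The real and ideal runs agree when $U\in\mathcal E$, so (4) gives the claimed length and error.

For periodicity, fix the offset and the labeling. The law of the localization stage does not depend on $J$. Condition on its outcome. If $U\in\mathcal E$, the second hypothesis applies. If $U\notin\mathcal E$, every later answer is determined by the periodic padding, and so does not depend on $J$. ∎

From now on we work in the ideal model. Write $W=W_{q_{\rm c}}$ and $\bar C=C(q_{\rm c})=C^*-O(1/\ell)$. Let $\mathrm{Bern}(p)$ and $Q$ be the capacity-achieving input and output laws of $W$. Then $p$ is bounded away from $0$ and $1$, and $D(W(\cdot|x)\|Q)=\bar C$ for both $x$. Put
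$$\imath(x^t;y^t)=\sum_{i\le t}\log\frac{W(y_i|x_i)}{Q(y_i)}.$$
Tests use size $q_{\rm d}$, and all other requests use size $q_{\rm c}$.

#### 3) Search and test

Let $(x_{\rm A},x_{\rm R})$ attain $D(q_{\rm d})$. A *test* of label $u$ repeats the request that equals $x_{\rm A}$ on $u$ and $x_{\rm R}$ elsewhere. It accepts when its accumulated log-likelihood ratio of $x_{\rm A}$ to $x_{\rm R}$ is at least $\log\ell$. It rejects when this ratio is at most $-1$.

Suppose that each label has a score $\Lambda_t(u)$ after $t$ *search requests*. Let $k(u)$ be the number of times $u$ has been rejected. The *routine* tests the smallest $u$ with $w(u)\Lambda_t(u)\ge e^{k(u)}$. If there is none, it makes the next search request. It stops at the first acceptance.

**Lemma 3.** Fix $(w,U)$. Suppose that the scores are independent of the test responses, and that:

- for $u\ne U$, $\Lambda_t(u)$ is a nonnegative martingale with mean at most one;
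- $\log\Lambda_t(U)\ge\xi+\zeta_1+\dots+\zeta_t$, where $\xi\le-\log w(U)$ is a constant and the $\zeta_i\in[-b,b]$ are i.i.d. with mean $\bar C$.

Then the routine accepts a wrong label with probability at most $2/\ell$, and its mean length is at most
$$\frac{-\log w(U)-\xi}{\bar C}+\frac{\log\ell}{D^*}+O(1).$$

*Proof.* A wrong label $u$ is tested at most
$$T_u=\#\{k\ge0:w(u)\Lambda_t(u)\ge e^k\text{ for some }t\}$$
times. Ville's inequality gives
$$\Pr\{T_u>k\}\le w(u)e^{-k}.\tag{6}$$
So the mean number of wrong tests is below $2$. Each accepts with probability at most $1/\ell$, by Ville's inequality, and has mean length $O(1)$, by Wald's identity.

Generate the successive tests of $U$ in advance, and let $G$ be the number of rejections before the first acceptance. Ville's inequality gives $\Pr\{G\ge k\}\le e^{-k}$. Rejected tests have negative log-likelihood ratios, so the total over all $G+1$ tests is at most $\log\ell+b$. By Wald's identity, their total mean length is at most $(\log\ell+b)/D(q_{\rm d})$.

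No search request is made after $\xi+\zeta_1+\dots+\zeta_t$ first reaches $G-\log w(U)$. By Wald's identity, the mean of this passage time is at most $(\mathbb EG-\log w(U)-\xi+b)/\bar C$. ∎

#### 4) Part (i) for symmetric channels

Assume $\log L\le\ell-K_1\log\ell$, and take $R=\lceil e^\ell/L\rceil$. Here $p=1/2$. Embed $[L]$ in $\mathbb F_2^d$ with $2^d<2L$. The $t$-th search request is
$$x_t(u,j)=\langle a_t,j\rangle\oplus c_t(u),$$
where all $a_t\in\mathbb F_2^d$ and $c_t(u)\in\mathbb F_2$ are independent and uniform. With search responses $Z^t$, define
$$\Lambda_t(u)=2^{-d}\sum_{j\in\mathbb F_2^d}e^{\imath(x^t(u,j);Z^t)}.$$
For $(u,j)\ne(U,J)$, the bit $x_t(u,j)$ is uniform and independent of $x_t(U,J)$. The corresponding exponential is therefore a martingale with mean one. Lemma 3 applies with $\xi=-d\log2$. By (5), the mean length is at most $n^*(\ell)-n_0+O(1)$.

Estimate $J$ by the largest term in the accepted score. When $U$ is accepted, $\Lambda_t(U)\ge1/w(U)\ge\ell$. With probability at least $1-2/\ell$, the terms with $j\ne J$ contribute less than $\ell/2$ at all times, and then the largest term is the correct one.

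Finally, fix $(w,U)$ and all $a_t,c_t$. Replacing $J$ by $J\oplus j_0$ amounts, in law, to replacing $Z_t$ by $\bar Z_t$ whenever $\langle a_t,j_0\rangle=1$. This only permutes the terms of each score. The law of the request sequence is thus independent of $J$, and Lemma 2 applies. ∎

#### 5) Two lemmas for general channels

Let $r=K_2\sqrt{\ell\log\ell}$. By Hoeffding's inequality, $K_2$ can be chosen so that, for every input $x^t$ with $t\le2\ell/\bar C$,
$$\Pr\{|\imath(x^t;Y^t)-t\bar C|>r/2\}\le\ell^{-2}.\tag{7}$$
Put $n=\lceil(\ell-r)/\bar C\rceil$. Draw $M'=e^{\ell+O(1)}$ independent codewords $\mathbf X_m$, uniformly among the words of length $n$ and weight $\lfloor np\rfloor$. For a fixed codebook, $\mathbb P_m$ and $\mathbb E_m$ refer to $\mathbf Y\sim W^n(\cdot|\mathbf X_m)$.

Let $\bar Q$ be the output law of a random codeword. There is a constant $K_0$ such that, for all $\mathbf y$,
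$$\mathbb E\,e^{\imath(\mathbf X_m;\mathbf y)}=\bar Q(\mathbf y)/Q^n(\mathbf y)\le K_0.\tag{8}$$
Indeed, under i.i.d. $\mathrm{Bern}(p)$ inputs, this ratio is the posterior probability of weight $\lfloor np\rfloor$ divided by its prior probability. The prior probability is at least $c/\sqrt n$. Under the posterior, the inputs are independent Bernoulli variables with parameters bounded away from $0$ and $1$, so every atom of their sum is $O(1/\sqrt n)$.

Define $\gamma'=\log(16K_0M')$ and
$$\sigma=\mathbb P_m\{\imath(\mathbf X_m;\mathbf Y)\ge\gamma'\},\qquad\lambda_m=\mathbb P_m\{\exists m'\ne m:\imath(\mathbf X_{m'};\mathbf Y)\ge\gamma'\}.$$
The number $\sigma$ is the same for all codewords. For some constant $K_3$,
$$\sigma\ge\ell^{-K_3},\qquad\mathbb E\lambda_m\le\sigma/16.\tag{9}$$

For the first bound, note that $\gamma'=n\bar C+r+O(1)$. In the row $W(\cdot|1)$, move mass $O(r/n)$ from the letter with the smallest ratio $W(y|1)/Q(y)$ to the letter with the largest. After rounding, this gives a conditional type on which $\imath\ge\gamma'$. Its probability is at least $(n+1)^{-2|\mathcal Y|}e^{-O(r^2/n)}$.

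For the second bound, (8) shows that $\bar Q(\mathbf y)\le K_0e^{-\gamma'}W^n(\mathbf y|\mathbf x)$ whenever $\imath(\mathbf x;\mathbf y)\ge\gamma'$. Each $m'$ therefore contributes at most $K_0e^{-\gamma'}\sigma$.

**Lemma 4 (equalization).** Fix a codebook and a set $\mathcal M$ of indices with $\lambda_m\le\sigma/4$. For any real vectors $(e_m)_{m\in\mathcal M}$ of a common dimension, there is a function $\psi(\mathbf y)$, with values in their linear span, such that
$$\mathbb E_m\psi(\mathbf Y)=e_m\ \text{ for all }m\in\mathcal M,\qquad\|\psi(\mathbf y)\|_\infty\le2\ell^{K_3}\max_m\|e_m\|_\infty.$$

*Proof.* Let $\hat m(\mathbf y)$ be the index with $\imath(\mathbf X_m;\mathbf y)\ge\gamma'$ if there is exactly one and it lies in $\mathcal M$. Otherwise, declare an erasure. The matrix $A_{mm'}=\mathbb P_m\{\hat m=m'\}$, indexed by $\mathcal M$, has diagonal entries at least $3\sigma/4$ and off-diagonal row sums at most $\sigma/4$. It is therefore invertible, with $\|A^{-1}\|_{\infty\to\infty}\le2/\sigma$. Take $\psi=\sum_{m'}(A^{-1})_{\hat m m'}e_{m'}$, and $\psi=0$ on an erasure. ∎

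Put $\gamma=\ell-2r$, so that $0<\gamma<\gamma'$. The *profile* of $\mathbf y$ is the vector $\Gamma(\mathbf y)$ with entries $\imath(\mathbf X_m;\mathbf y)\mathbb 1\{\imath(\mathbf X_m;\mathbf y)\ge\gamma\}$.

**Lemma 5 (concentration).** There is $c_0>0$ such that, for every index $m$ and every fixed $[0,1]$-valued function $\phi$, the variance of $F=\mathbb E_m\phi(\Gamma(\mathbf Y))$ over the codebook is at most $e^{-4c_0\ell}$.

*Proof.* Permuting the coordinates of all codewords leaves $F$ unchanged. The law of $F$ given $\mathbf X_m=\mathbf x$ is therefore the same for all $\mathbf x$, and we may fix $\mathbf x$.

For $m'\ne m$, obtain $F^{(m')}$ by setting entry $m'$ of the profile to zero. It does not depend on $\mathbf X_{m'}$. Moreover, $|F-F^{(m')}|\le g(\mathbf X_{m'})$, where $g(\mathbf x')=\mathbb P_m\{\imath(\mathbf x';\mathbf Y)\ge\gamma\}$. For a random codeword $\mathbf X'$, the Efron–Stein inequality gives
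$$\operatorname{Var}F\le\sum_{m'\ne m}\mathbb E(F-F^{(m')})^2\le M'\,\mathbb E\,g(\mathbf X')^2.$$
By (8) and Markov's inequality, $\mathbb Eg(\mathbf X')\le K_0e^{-\gamma}$.

Since $W$ is positive, the equivocation $h_{\rm b}(p)-\bar C$ is bounded away from zero. Fix $\alpha\in(0,1/2)$ with $h_{\rm b}(\alpha)\le(h_{\rm b}(p)-\bar C)/2$. If $\mathbf x'$ differs from $\mathbf x$ in at least $\alpha n$ places, then
$$\mathbb E_m\imath(\mathbf x';\mathbf Y)=n\bar C-\sum_iD\big(W(\cdot|x_i)\|W(\cdot|x_i')\big)\le n\bar C-cn.$$
As $\gamma=n\bar C-o(n)$, Hoeffding's inequality gives $g(\mathbf x')\le e^{-c'n}$. The remaining words have total probability at most $e^{n(h_{\rm b}(\alpha)-h_{\rm b}(p))+o(n)}$. Hence
$$\operatorname{Var}F\le K_0M'e^{-\gamma-c'n}+M'e^{n(h_{\rm b}(\alpha)-h_{\rm b}(p))+o(n)}.$$
Both terms are exponentially small, because $\log M'=n\bar C+o(n)$. ∎

#### 6) Part (i) for general channels

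Assume $\log L\le\ell-3r$. After replacing $L$ by a multiple, we may assume $e^{\ell-3r}\le L\le2e^{\ell-3r}$. Take $R=\lceil e^{3r}\rceil$. Index $M'=2LR$ codewords by $(u,i)\in[R]\times[2L]$, and call $u$ the *row* of the codeword. Each part $(u,j)$ will receive its own codeword from row $u$. The first $n$ requests ask for the symbols of these codewords, and their responses form $\mathbf Y$.

Next, run the routine with search requests $x_t(u,j)=c_t(u)$, where the $c_t(u)$ are i.i.d. $\mathrm{Bern}(p)$. The scores are
$$\Lambda_t(u)=\frac{e^{\imath(c^t(u);Z^t)}}{2LK_0}\sum_{i\in[2L]}e^{\imath(\mathbf X_{u,i};\mathbf Y)}\mathbb 1\{\imath(\mathbf X_{u,i};\mathbf Y)\ge\gamma\}.$$
Stop the routine if it would exceed $T=\lceil\ell^{2/3}\rceil$ requests in all, or $\kappa=\lceil\log^3\ell\rceil$ test requests. Estimate $U$ by the last label tested. Estimate $J$ by the codeword in that row with $\imath\ge\gamma$, if it is unique and assigned to a part.

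**Performance with a random codebook.** Let the true index be any $m$ in row $U$. Condition on $(w,U,\mathbf X_m,\mathbf Y)$, and assume $|\imath(\mathbf X_m;\mathbf Y)-n\bar C|\le r/2$. By (8), Lemma 3 applies with
$$\xi=\imath(\mathbf X_m;\mathbf Y)-\log(2LK_0)\le5r/2+O(1)\le-\log w(U),$$
where the last step uses (4). By (7), the excluded event changes the expectations by $O(1)$ and the error probability by at most $\ell^{-2}$. Since $\mathbb E\xi=n\bar C-\log L+O(1)$, inequality (5) bounds the mean number of requests by
$$n+\frac{\log(LR)-n_0C^*-n\bar C}{\bar C}+\frac{\log\ell}{D^*}+O(1)=n^*(\ell)-n_0+O(1).\tag{10}$$

We check that truncation has probability $O(1/\ell)$. Conditionally also on all search responses, the scores of the wrong labels are independent martingales. So (6) gives
$$\mathbb E\exp\Big(\tfrac12\sum_{u\ne U}T_u\Big)\le\prod_u(1+5w(u))\le e^5.$$
Together with the tail bound on $G$, this shows that there are $O(\log\ell)$ tests, except with probability $O(1/\ell)$. By Hoeffding's inequality, outside a further event of probability $O(1/\ell)$, each of these tests has length $O(\log\ell)$ and there are $O(r)$ search requests. Thus the last label tested is $U$ with probability $1-O(1/\ell)$.

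By (7) and (8), the true index is the only one in its row with $\imath\ge\gamma$, except with probability at most $\ell^{-2}+2LK_0e^{-\gamma}=O(\ell^{-2})$.

**Policies.** Now fix $w$ and all $c_t(u)$. Describe the routine by $T$ actions, each of which is "search", "make a test request for $u$", or "idle". An action sequence is *admissible* if it has at most $\kappa$ test actions and remains idle after its first idle action. An idle action receives a fixed dummy response.

A *policy* is an array $\pi(a^T\|z^T)$, indexed by admissible $a^T$ and by $z^T\in\mathcal Y^T$, with three properties:

- it is nonnegative;
- it sums to one over $a^T$;
- for each $t$, its marginal on $a^t$ depends on $z^T$ only through $z^{t-1}$.

Every policy can be executed causally, using ratios of consecutive marginals as conditional probabilities. The probability of observing $(a^T,z^T)$ is then $\pi(a^T\|z^T)$ times a channel factor. This factor depends on $U$, but not on $J$ or $\mathbf Y$.

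Let $\pi^\circ$ choose uniformly among the permitted kinds of action at each step, with a uniform label for a test action. All its entries are at least $\mu=3^{-T}R^{-\kappa}=e^{-o(\ell)}$. In particular, a policy has at most $|\mathcal Y|^T/\mu=e^{o(\ell)}$ entries.

Let $\pi_{\mathbf y}$ be the policy of the routine when $\mathbf Y=\mathbf y$. Each of its entries is a function of $\Gamma(\mathbf y)$. The scores are symmetric within each row, so the codebook average of $\mathbb E_{(u,i)}\pi_{\mathbf Y}$ does not depend on $i$. Call this average $\bar\pi_u$.

**Choice of the codebook.** For each index $m$, apply Lemma 5 to the following quantities:

- every entry of $\mathbb E_m\pi_{\mathbf Y}$;
- the probability $\lambda_m$;
- the $\mathbb P_m$-probability that $m$ is the only index in its row with $\imath\ge\gamma$.

Call $m$ *good* if all of these are within $e^{-c_0\ell}$ of their codebook averages. By Chebyshev's inequality, $m$ is bad with probability at most $e^{-2c_0\ell+o(\ell)}$. Markov's inequality and a union bound over the $R=e^{o(\ell)}$ rows give a codebook with at least $L$ good indices in every row.

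Fix such a codebook, as a function of $w$ and the $c_t(u)$, and assign good indices to the parts. Unassigned codewords remain in the scores. By (9), good indices have $\lambda_m\le\sigma/4$.

**Exact privacy.** Apply Lemma 4 to the assigned indices $m=(u,i)$, with $e_m=\bar\pi_u-\mathbb E_m\pi_{\mathbf Y}$. Put $\theta=1/\ell$. After observing $\mathbf y$, the questioner executes
$$\pi'_{\mathbf y}=(1-\theta)\big(\pi_{\mathbf y}+\psi(\mathbf y)\big)+\theta\pi^\circ$$
in place of $\pi_{\mathbf y}$. This array satisfies the linear constraints of a policy, because $\psi(\mathbf y)$ is a linear combination of differences of policies. It is nonnegative because $2\ell^{K_3}e^{-c_0\ell}\le\theta\mu$. For every assigned index $m$ in row $u$,
$$\mathbb E_m\pi'_{\mathbf Y}=(1-\theta)\bar\pi_u+\theta\pi^\circ.\tag{11}$$
Hence the law of the request sequence does not depend on $J$.

By (11), the actions follow a mixture that gives weight $1-\theta$ to their law under a random codebook. After averaging over $(w,U)$ and the $c_t(u)$, bound (10) therefore persists, and $U$ is found with probability $1-O(1/\ell)$. Goodness gives the same guarantee for $J$. Lemma 2 completes the proof. ∎

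#### 7) Part (ii)

Let $M=\lceil e^\ell\rceil$, and replace $L$ by a multiple that is at least $M$. The message $\lceil JM/L\rceil\in[M]$ confines the target to an interval of length at most $2/M$, so it suffices to decode this message. Take $R=\lceil\ell^{K_1}\rceil$. The requests below ignore $U$.

Put $n'=\lceil(\ell+r)/\bar C\rceil$ and $\gamma''=\ell+(K_3+2)\log\ell$. Draw $M'=2M$ codewords as in step 5, and extend them to length $n'$ by i.i.d. $\mathrm{Bern}(p)$ symbols. An index *crosses* at time $t\in[n,n']$ if its information density at that time is at least $\gamma''$.

Let $\lambda'_m$ be the $\mathbb P_m$-probability that some other index crosses. By (8) and Ville's inequality, $\mathbb E\lambda'_m\le M'K_0e^{-\gamma''}$. By (9) and Markov's inequality, each index satisfies
$$\lambda_m\le\sigma/4,\qquad\lambda'_m\le4M'K_0e^{-\gamma''}=O(\ell^{-K_3-2})$$
with probability at least $1/2$. Fix a codebook with $M$ such indices and assign them to the messages. The requests ask for successive codeword symbols, so only the stopping time can depend on $J$.

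**A common law for the stopping time.** Let $\tau_m$ be the first crossing time of $m$, or $n'$ if there is none. Let $\nu$ be the law on $\{n,\dots,n'\}$ with distribution function $\min_m\mathbb P_m\{\tau_m\le t\}$.

Under $\mathbb P_m$, the information density of $m$ at time $t\in[n,n']$ has mean $t\bar C$ and variance $v+O(r)$. Here $v$, its variance at time $n$, has order $\ell$ and does not depend on $m$. Let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem gives, uniformly in $m$ and $t$,
$$\mathbb P_m\{\tau_m>t\}\le\Phi\big((\gamma''-t\bar C)/\sqrt v\big)+O(r/\ell).$$
Sum over $n\le t<n'$. The error terms total $O(r^2/\ell)=O(\log\ell)$. The midpoint of $[n,n']$ is within $O(\log\ell)$ of $\gamma''/\bar C$, and $\Phi(z)+\Phi(-z)=1$. So the main terms total $(n'-n)/2+O(\log\ell)$, and the mean of $\nu$ is at most $\ell/C^*+O(\log\ell)$.

Since $\nu$ stochastically dominates the law of $\tau_m$ under $\mathbb P_m$, a randomized delay, depending on $m$ and $\tau_m$, turns that law into $\nu$. The *basic rule* outputs the first assigned index to cross and stops after the delay of that index. If none crosses, it stops at $n'$. By (7), its error probability is at most $\lambda'_m+\ell^{-2}$. The law $\nu_m$ of its stopping time satisfies $\|\nu_m-\nu\|_\infty\le\lambda'_m$.

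**Exact privacy.** Apply Lemma 4 with $e_m=\nu-\nu_m$. The entries of $\psi$ sum to zero and are $O(\ell^{-2})$. Let $\nu^\circ$ be uniform on $\{n,\dots,n'\}$, and let $\theta=1/\ell$.

With probability $1-\theta$, use the basic rule. With probability $\theta$, observe the first $n$ responses $\mathbf Y$ and draw the stopping time from
$$\nu^\circ+\frac{1-\theta}{\theta}\,\psi(\mathbf Y).$$
This is a probability vector, since the entries of $\nu^\circ$ have order $1/r$. For every message, the stopping time now has law exactly $(1-\theta)\nu+\theta\nu^\circ$. Its mean is at most $\ell/C^*+O(\log\ell)$, and the error probability is $O(1/\ell)$. Lemma 2 completes the proof. ∎

### B. Proof of the Converse Bounds (Theorem 1(iii) and (iv))

Let $M=\lfloor1/(4\delta)\rfloor$ and redefine $\ell=\log M$. This changes the claimed bounds by $O(1)$. We may assume $N=O(\ell)$, since otherwise they are trivial.

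Let $V$ be uniform on $[M]$. Given $V=m$, let $S$ be uniform on
$$\mathcal I_m=\Big[\frac{m-1}M,\frac{m-1}M+\frac1{4M}\Big).$$
This prior has density at most $4$. The intervals are more than $2\delta$ apart, so the procedure recovers $V$ with probability at least $1-\varepsilon$.

Let $\mathcal F_t$ be generated by the seed and $Y^t$. Let $\rho_t$ be the posterior of $V$, with log-odds $z_t(m)=\log\frac{\rho_t(m)}{1-\rho_t(m)}$. For a constant $z^*\ge b$ chosen below, define
$$f(z)=v-2+2e^{-v/2},\qquad\text{where }v=(z-z^*)^+,$$
and
$$\mathsf R_t=\ell\log\sum_m\rho_t(m)\big(M\rho_t(m)\big)^{1/\ell},\qquad
\Psi_t=\frac{\mathsf R_t}{C^*}+\frac1{D^*}\sum_m\rho_t(m)f(z_t(m)).$$
Here $\mathsf R_t$ is the Rényi divergence of order $1+1/\ell$ of $\rho_t$ from the uniform law. The use of such an order, and the resulting gain in the terminal bound, come from [13]. The drift of the log-odds was studied in [17]. Note that $\Psi_0=0$ and $\Psi_t\ge0$.

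#### 1) Drift of the potential

We show that, on $\{\tau>t\}$,
$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal F_t]\le1+O(1/\ell).\tag{12}$$
Condition on $\mathcal F_t$, and let $q$ be the next query size. The law $P_m$ of the next response $Y$ given $V=m$ is a mixture of the rows of $W_q$. Put $\alpha=1/\ell$, let $\tilde\rho$ be the law proportional to $\rho_t^{1+\alpha}$, and set $P=\sum_m\rho_t(m)P_m$ and $\tilde P=\sum_m\tilde\rho(m)P_m$. Then
$$\mathsf R_{t+1}-\mathsf R_t=\log\frac{\tilde P(Y)}{P(Y)}+\frac1\alpha\log\sum_m\tilde\rho(m)\frac{P_m(Y)}{P(Y)}\Big(\frac{P_m(Y)}{\tilde P(Y)}\Big)^{\alpha}.$$
Under $Y\sim P$, the first term has nonpositive mean. By Jensen's inequality and Hoeffding's lemma, the second has mean at most $\tilde I+\alpha b^2/2$, where $\tilde I$ is the mutual information of the joint law $\tilde\rho(m)P_m(y)$.

Let $m^*$ maximize $\rho_t$, and write $z=z_t(m^*)$. Data processing gives $\tilde I\le C^*$. Since $\tilde\rho(m^*)\ge\rho_t(m^*)$, convexity of the divergence also gives
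$$\tilde I\le\sum_m\tilde\rho(m)D(P_m\|P_{m^*})\le D^*(1-\rho_t(m^*))\le D^*e^{-z}.\tag{13}$$

Each log-odds changes by at most $b$ in one step. If $z\le z^*-b$, all terms involving $f$ vanish at times $t$ and $t+1$, and (12) follows.

Otherwise $z>0$, and only $m^*$ contributes to these terms. The drift of its term is $\rho_t(m^*)\,\mathbb E[f(z+\Delta)-f(z)]$. Here $\Delta=\log(P_{m^*}(Y)/P'(Y))$ with $Y\sim P_{m^*}$, and $P'$ is the response law given $V\ne m^*$.

Let $d=\mathbb E\Delta\le D^*$. Since $|\Delta|\le b$ and $\mathbb Ee^{-\Delta}=1$, there is $c_1\in(0,1)$, depending only on $b$, such that
$$2(1-\mathbb Ee^{-\Delta/2})=\mathbb E(1-e^{-\Delta/2})^2\ge c_1\mathbb E(\Delta+e^{-\Delta}-1)=c_1d.$$
The function $f$ is nondecreasing, and $x-2+2e^{-x/2}\ge0$ for all real $x$. With $v=(z-z^*)^+\le z$, it follows that $f(z+\Delta)\le v+\Delta-2+2e^{-(v+\Delta)/2}$. Hence
$$\mathbb E[f(z+\Delta)-f(z)]\le d(1-c_1e^{-v/2})\le D^*(1-c_1e^{-z/2}).$$
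Together with (13), this bounds the drift of $\Psi_t$ by
$$1-c_1e^{-z/2}+(D^*/C^*)e^{-z}+O(1/\ell).$$
Choosing $z^*$ with $(D^*/C^*)e^{-(z^*-b)/2}\le c_1$ proves (12).

#### 2) Terminal value and part (iii)

Let $x=\max_m\rho_\tau(m)$, so that $\mathbb Ex\ge1-\varepsilon$. By convexity and $M^\alpha=e$,
$$e^{\mathsf R_\tau/\ell}\ge ex^{1+\alpha}+(1-x)^{1+\alpha}\ge1+(e-1)x-2\alpha.$$
The function $\log(1+(e-1)x)$ is strongly concave on $[0,1]$ and equals $x$ at both endpoints. Thus $\mathsf R_\tau\ge\ell x+c\ell x(1-x)-O(1)$. Also, $f(\log\frac x{1-x})\ge\log\frac1{1-x}-O(1)$. Therefore
$$\Psi_\tau\ge x\Big(\frac\ell{C^*}+\frac{c\ell(1-x)}{C^*}+\frac1{D^*}\log\frac1{1-x}\Big)-O(1)\ge x\,n^*(\ell)-O(1),$$
where the last step minimizes the bracket over $1-x$.

Apply (12), optional stopping and Fatou's lemma. For every bounded stopping time $\eta\le\tau$, we obtain
$$N\ge(1-\varepsilon)n^*(\ell)+\mathbb E[\eta-\Psi_\eta]-O(1).\tag{14}$$
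Taking $\eta=0$ proves (iii). ∎

#### 3) Part (iv)

Put $n_1=\lfloor\ell/(2b)\rfloor$, $\eta=\min\{\tau,n_1\}$, $a=\min\{1,L/M\}$ and $\Theta=(\log(a\ell))^+$. We will show that
$$\mathbb E\,\mathsf R_\eta\le\mathbb EH+O(1),\qquad\text{where }H=C^*\eta-\Theta\mathbb 1\{\tau\ge n_1\}.\tag{15}$$
This suffices. Indeed, $\max_m\rho_\eta(m)\le e^{bn_1}/M\le e^{-\ell/2}$. Hence $\Psi_\eta=\mathsf R_\eta/C^*$ and $\Pr\{\tau\ge n_1\}\ge1-\varepsilon-e^{-\ell/2}$. Substituting (15) into (14) then gives (iv).

**Decomposition of the information.** All sums over time below run over $t\le\eta$. Let $q_t=|\mathcal A_t|$, let $\hat P_t$ be the law of $Y_t$ given $\mathcal F_{t-1}$, and let $Q_t$ be the capacity-achieving output law of $W_{q_t}$. Define
$$\Omega=\sum_t(C^*-C(q_t)),\qquad\xi=\sum_t\log\frac{Q_t(Y_t)}{\hat P_t(Y_t)},$$
$$\mathsf M=\sum_t\Big(\log\frac{W_{q_t}(Y_t|X_t)}{Q_t(Y_t)}-C(q_t)\Big).$$
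Then $\Omega\ge0$ and $\mathbb Ee^\xi=1$. Both rows of $W_{q_t}$ are at divergence $C(q_t)$ from $Q_t$. So $\mathsf M$ is a stopped martingale with bounded increments in the filtration that also contains $S$.

Let $\pi$ be the posterior density of $S$ at time $\eta$, relative to the prior. Bayes' rule gives
$$\log\pi(S)=C^*\eta-\Omega+\mathsf M+\xi.\tag{16}$$
Put $\chi=\log\pi(S)-\log(M\rho_\eta(V))$. Thus $e^\chi$ is the density of $S$ given $(V,\mathcal F_\eta)$, relative to the uniform law on $\mathcal I_V$. We have
$$\log(M\rho_\eta(V))-H=\mathsf M+\Upsilon,\qquad\Upsilon=\Theta\mathbb 1\{\tau\ge n_1\}-\Omega+\xi-\chi.\tag{17}$$

**Use of privacy.** Let $\mathcal B_t$ be the smaller of $\mathcal A_t$ and its complement. Define
$$g(s)=1+\sum_t\mathbb 1\{s\in\mathcal B_t\},\qquad\Sigma=\int_0^1g(s)\,ds,$$
and let $\bar g(m)$ be the average of $g$ over $\mathcal I_m$. These are functions of the transcript, and $\sum_m\bar g(m)\le4M\Sigma$. Condition (3) gives
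$$\Omega\ge c(\Sigma-1)\ge\log\Sigma-O(1).\tag{18}$$

Let $G$ be the largest posterior probability of a value of $V$ given the transcript. Each $\mathcal I_m$ is covered by at most $\max\{1,L/M\}$ intervals of length $1/L$. So some eavesdropper comes within $1/(2L)$ of $S$ with probability at least $\mathbb EG/\max\{1,L/M\}$. Our prior has density at most $4$, so (2) with $k=1$ bounds this probability by $4/L$. Thus $\mathbb EG\le4/(aM)$, and
$$\mathbb E[\bar g(V)/\Sigma]\le4M\,\mathbb EG\le16/a.$$

Consider the four variables
$$\xi,\qquad-\chi,\qquad\log\frac{g(S)}{\bar g(V)}-\chi,\qquad\log\frac{a\,\bar g(V)}{16\Sigma}.\tag{19}$$
The exponential of each has mean at most one. For the middle two, this follows by conditioning on $(V,\mathcal F_\eta)$. Let $Z$ be the sum of their positive parts. Hölder's inequality gives $\mathbb Ee^{Z/4}\le2$.

**A bound on $\Upsilon$.** Let $x_t^\circ$ be the answer for points outside $\mathcal B_t$, and put
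$$\xi'=\sum_t\log\frac{W_{q_t}(Y_t|x_t^\circ)}{\hat P_t(Y_t)}.$$
Then $\mathbb Ee^{\xi'}=1$ and
$$\log\pi(S)\le b\,g(S)+\xi'.\tag{20}$$
By the inequalities of Azuma and Markov, the event
$$\mathcal D=\{\mathsf M<-C^*n_1/4\}\cup\{\xi'>C^*n_1/4\}$$
has probability exponentially small in $\ell$. We always have $\Upsilon\le Z+\log\ell$. We claim that $\Upsilon\le Z+O(1)$ outside $\mathcal D$.

The claim is immediate if $\tau<n_1$, if $\Omega\ge\Theta$, or if $\xi\le-\Theta$. In the remaining case, $\Theta=\log(a\ell)>0$, and (16) and (20) give
$$b\,g(S)\ge C^*n_1/2-2\log\ell\ge c\ell.$$
The last two variables in (19) then sum to at least $\Theta-\chi-\log\Sigma-O(1)$. With (18), this proves the claim.

The claim, together with the Cauchy–Schwarz inequality on $\mathcal D$, gives $\mathbb Ee^{\Upsilon/8}=O(1)$. By Jensen's inequality, $\mathbb Ee^{2\Upsilon/\ell}\le e^{O(1/\ell)}$. Hoeffding's lemma gives $\mathbb Ee^{2\mathsf M/\ell}\le e^{O(n_1/\ell^2)}=e^{O(1/\ell)}$.

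Finally, (17) shows that $e^{(\mathsf R_\eta-H)/\ell}=\mathbb E[e^{(\mathsf M+\Upsilon)/\ell}\mid\mathcal F_\eta]$. The inequalities of Jensen and Cauchy–Schwarz yield
$$\mathbb E[\mathsf R_\eta-H]\le\ell\log\mathbb Ee^{(\mathsf M+\Upsilon)/\ell}\le O(1),$$
which is (15). ∎

### C. Proof of the Second-Order Asymptotics (Theorem 2)

For achievability in (a), apply Theorem 1(i) with $\ell=\ell_N-\frac{C^*}{D^*}\log N-K'$, where $K'$ is a large constant. The condition on $L$ holds if the constant $K$ in Theorem 2 is large enough. For achievability in (b), apply Theorem 1(ii) with $\ell=\ell_N-K\log N$.

For the converse bounds, take any achievable $\delta$ and let $\ell=\log(1/\delta)$. We may assume $\ell\ge\ell_N/2$. Theorem 1(iii) gives $\ell\le\ell_N+O(1)$, so $\log\ell=\log N+O(1)$. Applying it again yields
$$\ell\le\ell_N-\frac{C^*}{D^*}\log N+O(1),$$
which completes (a) and (b). Under the hypothesis of (c), this bound implies $\log(L\delta)\ge-O(1)$. The additional logarithm in Theorem 1(iv) is then $\log N-O(1)$, and (c) follows. ∎
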